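Claude

*Autonomous unpublished manuscript*

Correspondence

# Universal Switching FIR Filtering Without a Stochastic Noise Model

***Abstract*—Universal finite-impulse-response (FIR) filters need no model for the clean signal, but their guarantees require random, independent noise. We remove this requirement and determine the minimax regret that results. Signal and noise are both individual sequences, and either may depend on the whole of the other. We assume only that the noise is empirically white and uncorrelated with the signal: on each interval $J$ of length at least $k$, the sample correlations are within order $(k/|J|)^{1-H}$ of their nominal values. For signals of length $n$, the minimax adaptive regret has order $k\log(n/k)$ for $H<\frac12$ and $k(n/k)^{2H-1}$ for $H>\frac12$. At $H=\frac12$, the rate of ordinary white noise, its order is exactly $k\log^3(n/k)$. We also obtain matching bounds for every number of switches and for correlation errors that never vanish. The upper bounds hold pathwise for an explicit filter with $O(n^2)$ time-complexity, and the lower bounds hold for all causal filters. In contrast, every filter with logarithmic adaptive regret under independent noise has linear regret on some pair that is, up to a constant, as white as independent noise.**

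***Index Terms*—Adaptive regret, deterministic noise, FIR MMSE filtering, individual sequences, minimax regret, universal filter.**

## I. Introduction

Estimating a signal causally from its noisy observations is the subject of Wiener's theory [4], whose hypotheses concern only time-averaged correlations. Universal filtering dispenses with knowledge of the signal's correlations. Moon and Weissman [2] attained the mean-square error (MSE) of the best FIR filter for every bounded signal. Moon [1] competed with switching FIR filters through an $O(\log^2 n)$ bound on the expected regret over every interval, and asked whether that order is tight. Garber and Hazan [3] obtained $O(\log n)$.

These results assume much less than Wiener about the signal, but more about the noise, which must be random and independent. This excludes quantization error, which is a function of the signal. It also excludes deterministic interference and signals generated with knowledge of future noise. We ask whether correlation hypotheses alone suffice for universal switching filtering, and at what price.

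In this correspondence, we show that they suffice and determine the price up to constant factors. When the sample correlations converge at the square-root rate, the minimax regret grows as $\log^3 n$. The exponent arises because the unobserved correlations can anticipate the data at each of $\log n$ time scales. These effects add in amplitude, which multiplies the usual logarithmic regret by $\log^2 n$.

Deterministic disturbances have been treated before. Regret-optimal filtering [5] allows arbitrary noise, with guarantees proportional to the disturbance energy and hence linear in $n$. Paganini [6] described white noise by constraints on sample correlations. Multiscale constraints on the noise appear in noncausal estimation [7], [8]. In online learning, [9] handles corrupted gradients at the cost of the sum of the squared corruptions, which is again linear in our problem. We know of no earlier minimax regret bounds for the present setting.

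The difficulty is the following. The filters of [1]–[3] learn from an estimate of the loss, and independence makes the error of this estimate orthogonal to the filter coefficients. Here the error is of order one at each sample, is never revealed, and may be aligned with every movement of the coefficients. We expand it in the Haar basis and charge the filter, online, for the least favorable value of each Haar coefficient. An auxiliary learner at each scale keeps the accumulated charges small. The components we borrow are the block losses of [1], the Prod update [11], fixed share [12], the use of hints [18], and the be-the-leader inequality [13]. The lower bound exploits the logarithmic growth caused by causal truncation, a phenomenon familiar from [17].

Section II defines the problem, Section III gives the filter and the matching bounds, and Section IV discusses examples and the failure of filters tuned to independent noise.

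## II. Notation and Problem Setting

### A. Notations

The signal $\{x_t\}_{t=1}^n$ and the noise $\{N_t\}_{t=1}^n$ are arbitrary sequences in $[-K,K]$, set to zero for $t\le0$. We observe
$$Y_t=x_t+N_t .$$
A filter is a sequence of measurable maps $\hat X_t=\hat X_t(Y_1,\dots,Y_t)$.

For a fixed order $d$, let $\mathbf Y_t=[Y_t,\dots,Y_{t-d+1}]^T$, and define $\mathbf x_t$ and $\mathbf N_t$ likewise. The nominal noise power is $\sigma^2>0$, and $\mathbf c=[\sigma^2,0,\dots,0]^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural.

Intervals consist of consecutive integers. A dyadic interval of level $s$ has the form $J=(i2^s,(i+1)2^s]$. For $s\ge1$, its left and right halves are $J^-$ and $J^+$, and its Haar function is $h_J=1_{J^-}-1_{J^+}$.

The letters $c$ and $C$ denote positive constants that depend only on $d,K,\sigma$ and the exponent $H$ below.

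### B. Problem Setting

The regret on an interval $I\subseteq[1,n]$ is
$$\mathrm{Reg}(I)=\sum_{t\in I}(x_t-\hat X_t)^2-\min_{\mathbf u\in\mathbb R^d}\sum_{t\in I}(x_t-\mathbf u^T\mathbf Y_t)^2. \tag{1}$$
No expectation is taken. The *adaptive regret* [10] is $R_{\rm A}(n)=\max_I\mathrm{Reg}(I)$. The *switching regret* $R_m(n)$ is the maximum of $\sum_i\mathrm{Reg}(S_i)$ over partitions of $[1,n]$ into at most $m$ intervals $S_i$.

We measure the departure from Wiener's hypotheses on an interval $J$ by
$$\Delta(J)=\max\Big\{\Big\|\sum_{t\in J}(\mathbf N_t\mathbf N_t^T-\sigma^2\mathbf I)\Big\|,\ \Big\|\sum_{t\in J}\mathbf x_t\mathbf N_t^T\Big\|\Big\}.$$

*Definition 1:* Let $k\in\{1,\dots,n\}$, $H\in[0,1)$ and $\epsilon\in[0,1]$, and put $\psi(r)=\max\{r^H,\epsilon r\}$. The pair $(x,N)$ is *$(k,H,\epsilon)$-white* if
$$\Delta(J)\le\frac{\sigma^2}{6}\,k\,\psi\Big(\frac{|J|}{k}\Big)\quad\text{for all intervals }J\subseteq[1,n]\text{ with }|J|\ge k. \tag{2}$$

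Thus $k$ is the length at which whiteness sets in, and $H$ governs the speed of convergence. The parameter $\epsilon$ allows errors that never average out, such as a misspecified noise power. Independent noise corresponds to $H=\frac12$, $\epsilon=0$ and $k=O(\log n)$; see Section IV.

Our bounds are expressed through the following function of $T\ge1$:
$$\Phi_H(T)=\begin{cases}\log(2T),&H<\frac12,\\ \log^3(2T),&H=\frac12,\\ T^{2H-1},&H>\frac12.\end{cases}$$

## III. Main Results

### A. Two Preliminary Lemmas

Block $j$ consists of the samples $(j-1)k<t\le jk$. We use the estimated loss of [2] and its block average from [1].

*Definition 2:* For $\mathbf u\in\mathbb R^d$ and $1\le j\le n/k$, let

1) $\Lambda_t(\mathbf u)=(x_t-\mathbf u^T\mathbf Y_t)^2$;
2) $f_j(\mathbf u)=\frac1k\sum_{t\in\text{block }j}\{(Y_t-\mathbf u^T\mathbf Y_t)^2+2\mathbf u^T\mathbf c\}$;
3) $\mathbf e_j=\frac2k\sum_{t\in\text{block }j}(N_t\mathbf Y_t-\mathbf c)$.

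For $j>n/k$, set $f_j=0$ and $\mathbf e_j=\mathbf 0$. The filter observes $f_j$ but never $\mathbf e_j$.

*Lemma 1:* Let $(x,N)$ be $(k,H,\epsilon)$-white, and put $B=\sqrt2K/\sigma$.

a) For every interval $J$ of block indices, $\|\sum_{j\in J}\mathbf e_j\|\le\sigma^2\psi(|J|)$.

b) For $j\le n/k$ and all $\mathbf u,\mathbf v$,
$$\frac1k\sum_{t\in\text{block }j}\{\Lambda_t(\mathbf v)-\Lambda_t(\mathbf u)\}\le(\nabla f_j(\mathbf v)+\mathbf e_j)^T(\mathbf v-\mathbf u)-\frac{\sigma^2}2\|\mathbf v-\mathbf u\|^2 .$$

c) If $|I|\ge k$, the minimizer in (1) has norm at most $B$.

*Proof:* The vector $N_t\mathbf Y_t-\mathbf c$ is the first column of $\mathbf x_t\mathbf N_t^T+\mathbf N_t\mathbf N_t^T-\sigma^2\mathbf I$. Hence a) follows from (2).

Since $\psi(r)\le r$ for $r\ge1$, every interval with $|I|\ge k$ satisfies
$$\sum_{t\in I}\mathbf Y_t\mathbf Y_t^T\succeq(\sigma^2|I|-3\Delta(I))\mathbf I\succeq\frac{\sigma^2}2|I|\,\mathbf I. \tag{3}$$
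Substituting $x_t=Y_t-N_t$ shows that the block average of $\Lambda_t(\mathbf u)$ equals $f_j(\mathbf u)+\mathbf e_j^T\mathbf u$ plus a term free of $\mathbf u$. Expanding this quadratic at $\mathbf v$ and using (3) gives b).

A least-squares fit satisfies $\sum_I(\mathbf u^T\mathbf Y_t)^2\le\sum_Ix_t^2\le K^2|I|$, so (3) gives c). ∎

The filter is assembled from copies of one scalar procedure, which we call an *$(M,G,\mu)$-tracker*. In each of $M$ rounds, it receives a hint $z_i\in[-B,B]$, outputs $w_i\in[-B,B]$, and then receives feedback $g_i\in[-G,G]$.

Put $\rho=4G/\mu$ and $\eta=1/(2G\rho)$, and let $[y]_\rho$ denote $y$ clipped to $[-\rho,\rho]$. The tracker maintains distributions on the grid $(\rho/M)\mathbb Z\cap[-B,B]$. Let $\pi_i$ be uniform on the grid points within $\rho$ of $z_i$; there are between $1$ and $3M$ of them. Starting from $\tilde p_1=\pi_1$, the tracker sets
$$p_i=\Big(1-\frac1{2M}\Big)\tilde p_i+\frac{\pi_i}{2M},\qquad w_i=z_i+\sum_vp_i(v)[v-z_i]_\rho,$$
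$$\tilde p_{i+1}(v)=p_i(v)\,\frac{1-\eta g_i[v-z_i]_\rho}{1-\eta g_i(w_i-z_i)}.$$

*Lemma 2:* For all hints and feedback, all intervals $I\subseteq[1,M]$ and all $u\in[-B,B]$,
$$\sum_{i\in I}g_i(w_i-u)\le\mu\sum_{i\in I}(z_i-u)^2+\frac{40G^2}{\mu}\log(eM).$$

*Proof:* Take a grid point $v$ with $|v-u|\le\rho/M$. Let $I'$ be the part of $I$ that starts at its first round with $|v-z_i|\le\rho$. If there is no such round, $I'$ is empty. On $I\setminus I'$,
$$g_i(w_i-v)\le G(\rho+|z_i-v|)\le\frac{2G}\rho(z_i-v)^2 .$$

In the first round of $I'$ we have $p_i(v)\ge1/(6M^2)$. Probabilities never exceed one, and $(1-\frac1{2M})^M\ge\frac12$. Therefore
$$\prod_{i\in I'}\frac{1-\eta g_i[v-z_i]_\rho}{1-\eta g_i(w_i-z_i)}\le12M^2 .$$
Using $-y-y^2\le\log(1-y)\le-y$ for $|y|\le\frac12$, we obtain
$$\sum_{I'}g_i(w_i-z_i-[v-z_i]_\rho)\le\frac G{2\rho}\sum_{I'}(z_i-v)^2+2G\rho\log(12M^2).$$
Clipping changes $v-z_i$ by at most $(z_i-v)^2/\rho$. Combining these bounds gives
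$$\sum_Ig_i(w_i-v)\le\frac{2G}\rho\sum_I(z_i-v)^2+2G\rho\log(12M^2).$$

Finally, $(z_i-v)^2\le2(z_i-u)^2+2\rho^2/M^2$ and $\sum_Ig_i(v-u)\le G\rho$. The claim follows from $4G/\rho=\mu$ and $2\log(12M^2)+5\le10\log(eM)$. ∎

### B. Algorithm and Complexity

Let $T=2^L$ be the smallest power of two that is at least $\max\{2,n/k\}$. Put $\mu_0=\sigma^2/8$ and, for $1\le s\le L$,
$$\lambda_s=2\sigma^22^{s(H-1)},\qquad\beta_s=\lambda_s\sqrt{2^s\log(eT2^{-s})},\qquad\mu_s=\frac{\mu_0\beta_s}{\sum_{r=1}^L\beta_r}.$$
Let $G_0=8K^2(dB+1)+2\sigma^2+\sum_s\lambda_s$. Since $H<1$, we have $G_0\le C$.

Our filter $\hat{\mathbf X}^*$ outputs $\mathbf u_j^T\mathbf Y_t$ throughout block $j$. Each coordinate $u_j$ of $\mathbf u_j$ is produced by its own family of trackers:

- a $(T,G_0,\mu_0)$-tracker $\mathcal T_0$, with one round per block;
- for each $1\le s\le L$, a $(T2^{-s},2^s\lambda_s,2^s\mu_s)$-tracker $\mathcal T_s$, with one round per level-$s$ dyadic interval of blocks.

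Set $u_0=0$. For $j=1,\dots,T$, each coordinate proceeds as follows.

1) For each dyadic $J$ of level $s\ge1$ that starts at $j$, give $\mathcal T_s$ the hint $z_J$, the average of the $u_i$ over the preceding level-$s$ interval. If there is none, $z_J=0$. Call the output $w_J$.

2) Give $\mathcal T_0$ the hint $u_{j-1}$, and call its output $u_j$. Filter block $j$.

3) Let $g_j$ be the corresponding coordinate of $\nabla f_j(\mathbf u_j)$. For each dyadic $J\ni j$ of level $1\le s\le L$, put
$$\hat\xi_{J,j}=\lambda_s\operatorname{sgn}\Big(\sum_{i\in J,\ i\le j}h_J(i)(u_i-w_J)\Big). \tag{4}$$
Give $\mathcal T_0$ the feedback $g_j+\hat e_j$, where $\hat e_j=\sum_{J\ni j}h_J(j)\hat\xi_{J,j}$.

4) For each dyadic $J$ of level $s\ge1$ that ends at $j$, give $\mathcal T_s$ the feedback $g_J=-\sum_{i\in J}h_J(i)\hat\xi_{J,i}$.

All hints and feedback lie in the required ranges. The quantity (4) is a running guess of the least favorable Haar coefficient of the hidden error. The filter does not need to know $\epsilon$.

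Every grid has $O(T)$ points, and the trackers of one coordinate play fewer than $2T$ rounds in total. The time-complexity is therefore $O(n+(n/k)^2)$.

### C. Main Theorem

*Theorem 1:* Let $mk\le n$.

a) For every $(k,H,\epsilon)$-white pair and every interval $I$, the filter $\hat{\mathbf X}^*$ satisfies
$$\mathrm{Reg}(I)\le C\{k\,\Phi_H(n/k)+\epsilon^2|I|\}.$$
When it is run with horizon $\lceil n/m\rceil$ and restarted at that period, it satisfies
$$R_m(n)\le C\Big\{mk\,\Phi_H\Big(\frac n{mk}\Big)+\epsilon^2n\Big\}.$$

b) Suppose that $K\ge5\sigma$ and $k\ge k_0$, where $k_0$ depends only on $d$. For every filter, there is a $(k,H,\epsilon)$-white pair on which
$$R_m(n)\ge c\Big\{mk\,\Phi_H\Big(\frac n{mk}\Big)+\epsilon^2n\Big\}.$$

*Remark:* Since $R_{\rm A}(n)\ge R_1(n)$, the minimax adaptive regret under the conditions of b) is $\Theta(k\Phi_H(n/k)+\epsilon^2n)$. For $\epsilon=0$, the MSE of the best $m$-segment FIR filter is asymptotically attainable if and only if $mk=o(n)$.

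The core of part a) is the following lemma, stated for one coordinate.

*Lemma 3:* Let $e_1,\dots,e_T$ be any numbers with $|\sum_{j\in J}e_j|\le\sigma^2\psi(|J|)$ for all intervals $J$. For every interval $I\subseteq[1,T]$ and every $u\in[-B,B]$,
$$\sum_{j\in I}(g_j+e_j)(u_j-u)\le\frac{\sigma^2}2\sum_{j\in I}(u_j-u)^2+C\{\Phi_H(T)+\epsilon^2|I|\}.$$

*Proof:* Let $s^*$ be the largest $s\in\{0,\dots,L\}$ with $2^{s(H-1)}\ge\epsilon$. Let $\bar e_j$ be the average of $e$ over the level-$s^*$ interval containing $j$. The Haar expansion reads
$$e_j=\bar e_j+\sum_{J\ni j}\xi_Jh_J(j),$$
where $\xi_J=|J|^{-1}\sum_ih_J(i)e_i$ at levels $1,\dots,s^*$ and $\xi_J=0$ at higher levels. We have $\psi(r)=r^H$ for $r\le2^{s^*}$. Hence $|\xi_J|\le\lambda_s$ at level $s$, and $|\bar e_j|\le\sigma^2\max\{2\epsilon,T^{H-1}\}$.

Put $Q=\sum_I(u_j-u)^2$. The sum to be bounded equals
$$\sum_I(g_j+\hat e_j)(u_j-u)+\sum_I\bar e_j(u_j-u)+\sum_{s=1}^LA_s, \tag{5}$$
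where
$$A_s=\sum_{J\text{ of level }s}\ \sum_{j\in J\cap I}h_J(j)(\xi_J-\hat\xi_{J,j})(u_j-u).$$

For the first term of (5), bound the first round of $I$ by $2BG_0$ and apply Lemma 2 to the other rounds. Their hints are values $u_j$ with $j\in I$, so this term is at most $\mu_0Q+C\log(eT)$. The second term is at most
$$\mu_0Q+\frac1{4\mu_0}\sum_I\bar e_j^2\le\mu_0Q+C(\epsilon^2|I|+T^{2H-1}).$$

Now fix $s$. Call a level-$s$ interval $J$ *interior* if both $J$ and its predecessor lie in $I$. For such a $J$, let $S_j$ be the sum inside (4), which starts from zero, and let $S$ be its final value. Since $|S_j|-|S_{j-1}|\le\operatorname{sgn}(S_j)(S_j-S_{j-1})$,
$$\sum_{j\in J}\hat\xi_{J,j}h_J(j)(u_j-w_J)\ge\lambda_s|S|\ge\xi_J\sum_{j\in J}h_J(j)(u_j-w_J).$$
Split $u_j-u$ into $u_j-w_J$ and $w_J-u$. By the last display, the contribution of $J$ to $A_s$ is at most
$$\sum_{j\in J}h_J(j)(\xi_J-\hat\xi_{J,j})(w_J-u)=g_J(w_J-u).$$
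The unknown $\xi_J$ has dropped out because $h_J$ sums to zero.

The interior intervals are consecutive rounds of $\mathcal T_s$. Their predecessors are disjoint subsets of $I$, so Jensen's inequality gives $2^s\sum_J(z_J-u)^2\le Q$. By Lemma 2, they contribute at most $\mu_sQ+40\beta_s^2/\mu_s$ in total.

At most three other level-$s$ intervals meet $I$. By the Cauchy–Schwarz inequality, they contribute at most
$$2\lambda_s\sqrt{3\cdot2^sQ}\le\mu_sQ+3\beta_s^2/\mu_s .$$
Summing over $s$ yields
$$\sum_sA_s\le2\mu_0Q+\frac{43}{\mu_0}\Big(\sum_s\beta_s\Big)^2 .$$
Moreover,
$$\sum_s\beta_s\le2\sigma^2\sum_{s=1}^L2^{s(H-1/2)}\sqrt{1+L-s}.$$
This is $O(L^{1/2})$, $O(L^{3/2})$ or $O(T^{H-1/2})$ according as $H$ is below, equal to or above $\frac12$. Its square is thus at most $C\Phi_H(T)$. The multiples of $Q$ add up to $4\mu_0=\sigma^2/2$. ∎

*Proof of Theorem 1a):* The filter loses at most $C$ per sample, so we may assume $|I|\ge k$. The samples of $I$ that are not in a complete block contained in $I$ cost at most $Ck$.

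By Lemma 1c), the best $\mathbf u$ lies in $[-B,B]^d$. On each complete block, apply Lemma 1b) with $\mathbf v=\mathbf u_j$. Then apply Lemma 3 to each coordinate, which Lemma 1a) permits. The quadratic terms cancel, and multiplying by $k$ gives the first claim.

The restarts cut any partition with $m$ intervals into at most $2m$ pieces. The argument above does not use the zero initial conditions, so it applies to each piece. This gives the second claim. ∎

*Remark:* At $H=\frac12$ and $\epsilon=0$, a noncausal estimator can save two logarithms. Let $\{\mathbf u_j\}\subset[-B,B]^d$ minimize
$$\sum_jf_j(\mathbf u_j)+\sum_s\lambda_s\sum_{J\text{ of level }s}\Big\|\sum_jh_J(j)\mathbf u_j\Big\|_1,$$
in the spirit of soft-thresholding [8]. The optimality conditions supply numbers $\hat\xi_J\in[-\lambda_s,\lambda_s]$ that do not depend on $j$. With these, the first term of (5) and the contribution of each $J\subseteq I$ are nonpositive. The at most $2L$ intervals cut by $I$ contribute $O(\sqrt{LQ})$, by orthogonality of the $h_J$. The adaptive regret is then $O(k\log(2n/k))$.

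### D. The Converse

We draw a white pair at random so that the conditional mean of $x_t$ is an FIR filter with a parameter $\theta$ that is hard to learn. In the next lemma, $Z_j$ will determine the observed power and $D_j$ the hidden signal–noise correlation. Write $\mathrm{mmse}_j=E\operatorname{Var}(\theta\mid Z_1,\dots,Z_j)$.

We use the van Trees inequality [14] in the following form. Let $\theta$ have a $C^1$ density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Let the conditional density of the data be $C^1$ in $\theta$, with a mean-zero score and Fisher information at most $\mathcal I$. Then every estimator of $\theta$ has MSE at least $1/(\mathcal I_0+\mathcal I)$.

*Lemma 4:* For each $T=2^L$, $L\ge0$, there are random variables $\theta\in[3,4]$, $Z_1,\dots,Z_T\in[2,5]$ and $\{D_j\}_{j\in\mathbb Z}$, with $D_j=0$ outside $(-T,T]$, such that:

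a) surely, $\sum_jD_j=0$ and $|\sum_{j\in I}D_j|\le\psi(|I|)/200$ for all intervals $I$;

b) $E[D_j\mid\theta,Z_1,\dots,Z_j]=Z_j/\theta-1$ for $1\le j\le T$, and $ED_j=0$ for $j\le0$;

c) $\sum_{j=1}^T\mathrm{mmse}_j\ge c\{\Phi_H(T)+\epsilon^2T\}$.

*Proof:* Let $W_1,\dots,W_T$ and $2\theta-7$ be independent with density $p(w)=\cos^2(\pi w/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Put $W_j=0$ for other $j$, and let $\delta>0$ be a small absolute constant. We give three constructions satisfying a) and b). The best applicable one satisfies c).

*First construction.* Let $\tau=\psi(T)/T$ and $Z_j=\theta+\delta\tau W_1$. Let $D_j$ equal $\delta\tau W_1/\theta$ on $[1,T]$ and its negative on $(-T,0]$. Then b) is clear, and a) follows from $\tau\min\{|I|,T\}\le\psi(|I|)$. The van Trees inequality, applied to $Z_1$, gives
$$\sum_j\mathrm{mmse}_j\ge cT\tau^2=c\max\{T^{2H-1},\epsilon^2T\}.$$

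*Second construction.* Let $Z_j=\theta+\delta W_j$ and $D_j=\delta(W_j-W_{j+1})/\theta$. Then a) and b) hold, and $\mathrm{mmse}_j\ge c/j$. The sum is at least $c\log(2T)$.

*Third construction, for $H=\frac12$.* Fix an odd $C^1$ function $\phi$ with $\phi(y)=y$ on $[-3,3]$, $0\le\phi'\le1$ and $|\phi|\le4$. Put $\lambda=1/12$. For a dyadic $J\subseteq[1,T]$ of length $2\ell\ge2$, let $J^\circ$ be the interval of length $\ell$ immediately before $J$, and let
$$\zeta_J=\frac\lambda{\sqrt\ell}\,\phi\Big(\frac1{\sqrt\ell}\sum_{i\in J^-}W_i\Big).$$
Define
$$Z_j=\theta+\delta\Big(W_j+\sum_J\zeta_J1_{J^+}(j)\Big), \tag{6}$$
$$D_j=\frac\delta\theta\Big(W_j-W_{j+1}+\sum_J\zeta_J\{1_{J^+}(j)-1_{J^\circ}(j)\}\Big).$$
Since $|\zeta_J|\le\ell^{-1/2}$, we have $Z_j\in[2,5]$ for small $\delta$.

Given $\theta$, the vectors $(Z_1,\dots,Z_j)$ and $(W_1,\dots,W_j)$ determine each other. The subtracted terms in $D_j$ have mean zero and involve only the $W_i$ with $i>j$. This proves b).

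Each function $1_{J^+}-1_{J^\circ}$ sums to zero. At each level, an interval $I$ cuts at most four of the sets $J^\circ\cup J$. Summing over dyadic $\ell$,
$$\Big|\sum_{j\in I}D_j\Big|\le\delta\Big(2+4\sum_\ell\frac{\min\{\ell,|I|\}}{\sqrt\ell}\Big)\le30\,\delta\sqrt{|I|}.$$
This proves a).

It remains to bound the Fisher information. The map (6) is triangular, so the density of $Z_1,\dots,Z_j$ is $\prod_{i\le j}\delta^{-1}p(W_i)$, with each $W_i$ regarded as a $C^1$ function of $\theta$ and the data. Write $\partial W_i/\partial\theta=-v_i/\delta$. Differentiating (6) gives
$$v_i+\lambda\sum_{J:\,i\in J^+}\phi'_J\,\frac1{|J^-|}\sum_{r\in J^-}v_r=1, \tag{7}$$
where $\phi_J'$ is $\phi'$ evaluated at the argument in $\zeta_J$. Thus $v_i$ depends only on $W_1,\dots,W_{i-1}$. The score $-\delta^{-1}\sum_iv_i(p'/p)(W_i)$ is therefore a martingale, and the Fisher information equals
$$\pi^2\delta^{-2}\sum_{i\le j}Ev_i^2. \tag{8}$$

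For dyadic $J$, let $v^J$ solve (7) on $J$ with the sum restricted to dyadic intervals contained in $J$. Let $\alpha_J$ be the average of $v^J$ over $J$. On singletons $v^J=1$. For longer intervals, linearity gives
$$v^J=v^{J^-}\text{ on }J^-,\qquad v^J=(1-\lambda\phi_J'\alpha_{J^-})\,v^{J^+}\text{ on }J^+ .$$
By induction, $0\le v^J\le1$, and $v^J$ depends only on $\{W_i\}_{i\in J}$. Also, $v=v^J$ on $J=[1,2^s]$.

For $J$ of level $s$, put $a_s=E\alpha_J$ and $b_s=2^{-s}\sum_{i\in J}E(v_i^J)^2$, so that $E\alpha_J^2\le b_s$. For $J$ of level $s+1$, put $\gamma_s=E[\phi_J'\alpha_{J^-}]$. We have $a_0=b_0=1$, and independence of the two halves gives
$$a_{s+1}=a_s\Big(1-\frac{\lambda\gamma_s}2\Big),\qquad b_{s+1}\le b_s\Big(1-\lambda\gamma_s+\frac{\lambda^2b_s}2\Big).$$
Since $(1-\lambda\gamma_s/2)^2\ge\max\{1-\lambda\gamma_s,\frac12\}$,
$$\frac{b_{s+1}}{a_{s+1}^2}\le\frac{b_s}{a_s^2}(1+\lambda^2b_s). \tag{9}$$

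We claim that $b_s\le2a_s^2$ for all $s$. Suppose that this holds for all $r\le s$. By Chebyshev's inequality, $\Pr(\phi_J'\ne1)\le\frac19$. The Cauchy–Schwarz inequality then gives $\gamma_r\ge a_r-\frac13\sqrt{b_r}\ge a_r/2$. Hence
$$a_{r+1}\le a_r-\frac\lambda4a_r^2\qquad(r\le s). \tag{10}$$
Summing (10) gives $\sum_{r\le s}b_r\le8/\lambda$. By (9), $b_{s+1}/a_{s+1}^2\le e^{8\lambda}<2$, which proves the claim.

It follows from (10) that $1/a_s\ge1+\lambda s/4$, so $b_s\le C/(s+1)^2$. By (8), the Fisher information in $Z_1,\dots,Z_{2^s}$ is at most $C2^s/(s+1)^2$. Consequently,
$$\mathrm{mmse}_j\ge c\,(s+1)^22^{-s}\qquad\text{for }j\le2^s .$$
Summing over $2^{s-1}<j\le2^s$ and $0\le s\le L$ gives at least $c(L+1)^3$. ∎

*Proof of Theorem 1b):* Let $T$ be the largest power of two with $mkT\le n$. Take $m$ independent copies of the variables in Lemma 4, and shift the indices of the $i$th copy by $(i-1)T$. Concatenate the sequences $Z$ and add the sequences $D$. Write $\theta_j$ for the parameter of the copy that supplies $Z_j$. For $j>mT$, keep the last parameter and set $Z_j=\theta_j$ and $D_j=0$.

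An interval cuts the ranges of at most four copies, and the other copies sum to zero on it. Independence of the copies preserves property b). Thus
$$\Big|\sum_{j\in I}D_j\Big|\le\frac{\psi(|I|)}{50},\qquad E[D_j\mid\theta_j,Z_1,\dots,Z_j]=\frac{Z_j}{\theta_j}-1. \tag{11}$$

We next turn these variables into a signal and a noise. Let $q$ be the least power of two with $q\ge d$. There are two $\pm1$ words $P,P'$ of length $q$ whose aperiodic autocorrelations sum to zero at every nonzero lag [15]. The word $\Gamma=(P,0^q,P',0^q)$ then has energy $2q$ and zero autocorrelation at lags $1,\dots,d-1$.

Divide time into periods of length $\kappa=8q\lfloor k/(8q)\rfloor$, which lies in $[k/2,k]$ when $k\ge8q$. Period $j$ consists of repetitions of the following frame of length $8q$:
$$Y=(2\sigma\sqrt{Z_j}\,\Gamma,\ 0^{4q}),\qquad N=\Big(\nu_j\Gamma,\ U\sqrt{4\sigma^2-\nu_j^2}\,\Gamma\Big),\qquad\nu_j=\frac{2\sigma(1+D_j)}{\sqrt{Z_j}}.$$
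Here $U$ is an independent uniform sign. Put $x=Y-N$ and stop at time $n$. Since $0<\nu_j<2\sigma$, both $x$ and $N$ are bounded by $5\sigma$.

Over a complete frame of period $j$,
$$\sum\mathbf N_t\mathbf N_t^T=8q\sigma^2\mathbf I,\qquad\sum\mathbf x_t\mathbf N_t^T=8q\sigma^2D_j\mathbf I .$$
An interval $J$ with $|J|\ge k$ consists of at most two partial frames, complete frames from at most two partial periods, and at most $2|J|/k$ complete periods. By (11), with $C_d$ depending only on $d$,
$$\Delta(J)\le C_d\sigma^2+\frac{k\sigma^2}{50}\Big\{2+\psi\Big(\frac{2|J|}k\Big)\Big\}\le C_d\sigma^2+\frac{4k\sigma^2}{50}\psi\Big(\frac{|J|}k\Big).$$
For $k\ge k_0$, every realization therefore satisfies (2).

Let $t$ lie in period $j$. If $Y_t\ne0$, then $N_t=Y_t(1+D_j)/Z_j$. If $Y_t=0$, then $N_t$ is zero or carries the unobserved sign $U$. In both cases,
$$E[x_t\mid\theta_j,Z_1,\dots,Z_j]=(1-1/\theta_j)Y_t .$$
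The right side is an FIR filter with $m$ segments, and $\hat X_t$ is a function of $Z_1,\dots,Z_j$. We may assume $|\hat X_t|\le K$, since clipping cannot increase the loss. Orthogonality then gives
$$ER_m(n)\ge\sum_{t=1}^nE\big(\hat X_t-(1-1/\theta_j)Y_t\big)^2 .$$

A quarter of the samples in each period have $Y_t^2\ge8\sigma^2$. Also, $|1/\theta-1/\theta'|\ge|\theta-\theta'|/16$ on $[3,4]$, and earlier copies carry no information about the current parameter. Lemma 4c) thus yields
$$ER_m(n)\ge c\,m\kappa\{\Phi_H(T)+\epsilon^2T\}.$$
Since $\kappa\ge k/2$ and $T>n/(2mk)$, some realization attains the stated bound. ∎

## IV. Examples

We illustrate the theorem with three analytical examples.

1) *Independent noise.* Fix any signal, and let the noise be independent and bounded, with mean zero and variance $\sigma^2$. Apply the bounded-differences inequality to each matrix entry in $\Delta(J)$ and take a union bound over intervals. With probability at least $1-1/n$, the pair is $(k,\frac12,0)$-white for $k=\lceil C\log n\rceil$. Theorem 1 then bounds the realized regret by $O(\log^4n)$ on all intervals simultaneously. If the noise is known to be independent, the $O(\log n)$ expected regret of [3] is smaller. Theorem 1b) shows that $\log^4n$ cannot be improved from this degree of whiteness alone.

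2) *Deterministic interference.* Let $N_t=\sqrt2\sigma\cos(2\pi\alpha t^2)$, with $\alpha$ a quadratic irrational. Let $x$ be any sum of sinusoids whose amplitudes total at most $K$. For such $\alpha$, sums of $\exp\{2\pi i(\alpha t^2+\beta t)\}$ over an interval $J$ are $O(\sqrt{|J|})$, uniformly in $\beta$ and $J$ [16]. Expand the products $N_tN_{t-r}$ and $x_tN_{t-r}$, and use this bound for $\alpha$ and $2\alpha$. The remaining nonconstant terms are sinusoids with bounded sums. Hence the pair is $(k,\frac12,0)$-white with $k$ independent of $n$, and $R_{\rm A}(n)=O(\log^3n)$.

3) *Filters tuned to independent noise.* Such filters can fail completely on white pairs, as the following proposition shows.

*Proposition 1:* Let $K\ge2\sigma$. Suppose that, under i.i.d. noise uniform on $\{\pm\sigma\}$, a filter has adaptive expected regret at most $R$, in the sense of [1], for every signal. If $C(R+\log2n)\le k\le n$, then $R_1(n)\ge cn$ on some $(k,\frac12,0)$-white pair.

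*Proof:* We may again assume $|\hat X_t|\le K$. Divide time into stretches of length $b=\lfloor36R/\sigma^2\rfloor+1$, and let $\chi_t$ indicate the even-numbered ones. Let $U_t,U_t',U_t''$ be independent uniform signs, and put $Y_t=\sigma U_t+\sigma\chi_tU_t'$.

First regard $\sigma U_t$ as the noise. The signal then vanishes on each odd stretch, so $\sum E\hat X_t^2\le R$ there.

Now decompose the same observations as
$$N_t=\tfrac23Y_t+\tfrac\sigma{\sqrt3}U_t'',\qquad x_t=\tfrac13Y_t-\tfrac\sigma{\sqrt3}U_t'' .$$
Over two consecutive stretches, $EN_t^2$ averages to $\sigma^2$ and $Ex_tN_t$ averages to zero. Correlations at nonzero lags vanish. As in example 1), with probability at least $1-1/n$,
$$\Delta(J)\le C(b+\sqrt{|J|\log2n})\quad\text{for all }J,$$
and the pair is then white.

Since $E[x_t\mid Y_1,\dots,Y_t]=Y_t/3$, we have $ER_1(n)\ge\sum_tE(\hat X_t-Y_t/3)^2$. Each complete odd stretch contributes at least $b\sigma^2/18-R\ge b\sigma^2/36$, and there are at least $n/(4b)$ of them. The exceptional event contributes $O(1)$ to $ER_1(n)$, so some white realization has linear regret. ∎

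The filter of [3] therefore has linear regret already for $k=O(\log n)$, and any filter with the guarantee of [1] has linear regret for $k=O(\log^2n)$. In view of example 1), the proposition also shows that no single filter satisfies Theorem 1a) at $H=\frac12$ for all $k$. Some knowledge of $k$ is necessary.

## V. Concluding Remarks

We have shown that universal switching FIR filtering requires no probabilistic assumption, and we have determined its minimax regret up to constant factors. The regret has a phase transition at the square-root rate of decorrelation, where it grows as $\log^3n$. Lemma 3 uses nothing specific to filtering, so it applies to strongly convex losses with bounded gradients on a cube under unobserved linear perturbations. The optimal dependence on the order $d$, and whether near-linear running time suffices, remain open.
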